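# Depth of Line Graph Neural Networks: A Tight Square-Root Delay on Uncoloured Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, up to a constant factor, how many more iterations the Weisfeiler-Leman test can need on a line graph than on the original graph. For uncoloured graphs with at most $n$ nodes and maximum degree at most $\Delta$, we prove that the worst-case delay is $\Theta(\min\{\Delta,\sqrt n\})$. For the lower bound, we construct connected graphs on which the test stabilizes after one iteration but whose line graphs require $\Omega(\sqrt n)$ iterations. On these graphs, a one-layer MPNN with an edge decoder separates two links that an MPNN on the line graph separates only at depth $\Omega(\sqrt n)$. The matching upper bound holds for every uncoloured graph. Finally, we show that three initial node colours raise the worst-case delay to $\Theta(n)$.

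## 1 Introduction

Line graphs turn link prediction into node classification, so a message passing neural network (MPNN) can be applied to links directly [1]. De Schouwer [2] studied the resulting models, called LG-MPNNs, through two colouring algorithms. The first, `lwl`, is the Weisfeiler-Leman (WL) test on the line graph. The second, `wl-ed`, runs WL on the original graph and then decodes edges. That work shows that `wl-ed` refines `lwl` at every iteration, and that some graphs distinguished by `wl-ed` are never distinguished by `lwl`.

This leaves open how long `lwl` takes to make the distinctions that it can make. Once WL has stabilized, an MPNN with an edge decoder gains no separating power from further layers. One might hope that the weaker model has also finished by then.

We show that it can be far from finished, and we determine how far. On uncoloured graphs, `lwl` can continue for $\Omega(\sqrt n)$ iterations after WL has stopped, and it never continues for more than $O(\sqrt n)$. The upper bound is additive, however long WL itself takes. In particular, the delay is bounded by a constant on uncoloured graphs of bounded degree.

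## 2 Related Work

**Expressiveness on Line Graphs** The closest work is [2], whose definitions we use. Yang [3] showed that `lwl` remains strictly weaker than WL on connected graphs of equal order, and pointed out that line graph colours record sums over the two ends of an edge. Lemma 1 below is an exact, iteration-wise form of that observation. Higher-order tests on line graphs are studied in [3, 4], and Kunisky and Sawczuk [5] determined which WL dimension on a graph controls a given dimension on its line graph. These results concern what is eventually distinguished. We know of no earlier bound on the additional iterations that the line graph requires.

**Iteration Numbers** Kiefer and McKay [6] showed that WL can take $n-1$ iterations on $n$ nodes. The general bound therefore allows a linear delay. Our lower bound requires a different kind of example, since the original graph must stabilize quickly.

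**Edge Embeddings** Rohatgi et al. [7] showed that edge embeddings can save depth when memory is restricted. We place no restriction on memory, and measure the depth lost by keeping only edge embeddings.

## 3 Background

**Graphs** Input graphs are finite, simple and undirected, and have at least one edge. They carry a node colouring $\mathrm{col}$, and are *uncoloured* if it is constant. The *line graph* $L(G)$ has the edges of $G$ as its nodes, two being adjacent when they share an end. The initial colour of $uv$ is $\{\mathrm{col}(u),\mathrm{col}(v)\}$.

**The Weisfeiler-Leman Test** We set $\mathtt{wl}^{(0)}=\mathrm{col}$. The colour $\mathtt{wl}^{(t+1)}(u)$ consists of $\mathtt{wl}^{(t)}(u)$ and the multiset of $\mathtt{wl}^{(t)}$-colours of the neighbours of $u$. We write $\ell_t=\mathtt{lwl}^{(t)}$ for the same colouring computed on $L(G)$, and put $\mathtt{wl\text{-}ed}^{(t)}(uv)=\{\mathtt{wl}^{(t)}(u),\mathtt{wl}^{(t)}(v)\}$. Two functions are *equivalent*, written $\equiv$, if they induce the same partition.

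**Delay** The *iteration number* $r(G)$ is the least $t$ with $\mathtt{wl}^{(t+1)}\equiv\mathtt{wl}^{(t)}$. The partition never changes afterwards. The *delay* of $G$ is $r(L(G))-r(G)$.

**Message Passing Neural Networks** The features of a $t$-layer MPNN are refined by $\mathtt{wl}^{(t)}$, and on any fixed graph some $t$-layer MPNN computes features equivalent to $\mathtt{wl}^{(t)}$ [8, 9]. The same therefore holds for LG-MPNNs and $\ell_t$, and for MPNNs with a symmetric edge decoder and $\mathtt{wl\text{-}ed}^{(t)}$.

## 4 Theory

We first express both tests through one family of vectors. Next, we give the lower and upper bounds on the delay. Finally, we examine the role of initial colours.

### 4.1 A connection between line graph colours and sums

Let $h_0(u)$ be the indicator vector of $\mathrm{col}(u)$. Let $h_{t+1}(u)$ consist of $h_0(u)$ followed by one entry for each $\ell_t$-colour, which counts the edges of that colour at $u$. For uncoloured graphs we omit the constant part $h_0$. For a set $F$ of edges, let $D_t(F)$ be the affine dimension of $\{h_t(u)+h_t(v): uv\in F\}$.

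**Lemma 1.** *For every graph and every $t\ge0$:*

1. *There is a linear map that sends $h_{t+1}(u)$ to $h_t(u)$ for all $u$.*
2. *$\ell_t$ is equivalent to $uv\mapsto h_t(u)+h_t(v)$.*
3. *$\mathtt{wl}^{(t)}\equiv h_t$.*
4. *$D_{t+1}(F)\ge D_t(F)$, and equality implies $\ell_{t+1}\equiv\ell_t$ on $F$.*

*Proof.* Part 1 holds because each edge colouring refines the previous one. Parts 2 and 3 are clear for $t=0$, and we continue by induction.

The sum $h_{t+1}(u)+h_{t+1}(v)$ records the initial colours of $u$ and $v$, together with the multiset formed by the $\ell_t$-colours of the neighbours of $uv$ and two copies of $\ell_t(uv)$. It is thus determined by $\ell_{t+1}(uv)$. Conversely, it determines $\ell_t(uv)$ by part 1 and induction, and hence also the multiset of neighbouring colours. This proves part 2.

By parts 1 and 2, $h_{t+1}(u)$ carries the same information as $h_t(u)$ together with the multiset of the sums $h_t(u)+h_t(v)$ over the neighbours $v$. Subtracting $h_t(u)$ gives part 3.

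The map in part 1 sends the affine hull at iteration $t+1$ onto the one at iteration $t$. If their dimensions agree, it is injective on that hull. This gives part 4. □

### 4.2 The delay on uncoloured graphs

**Theorem 2.** *For every even $k\ge4$ there is a connected uncoloured graph $G_k$ with $k(2k+1)$ nodes and maximum degree $4k-1$ such that $r(G_k)=1$ and $r(L(G_k))\ge k-1$. It has two edges that `wl-ed` separates at iteration 1 and that `lwl` first separates at iteration $k-1$.*

*Proof.* Put $M=2k+1$. Take independent sets $V_1,\dots,V_{2k}$ of sizes
$$w_{2i-1}=i,\qquad w_{2i}=M-i\qquad(1\le i\le k).$$
Join $V_j$ completely to $V_{j+1}$, and call this set of edges $E_j$.

For $1\le i<k$, the degree in $V_{2i}$ is $2i+1$ and the degree in $V_{2i+1}$ is $4k+1-2i$. These are distinct odd numbers. The degrees in $V_1$ and $V_{2k}$ are the even numbers $2k$ and $k$. One iteration therefore produces the partition into the sets $V_j$, which is stable. So $r(G_k)=1$, and $\mathtt{wl\text{-}ed}^{(1)}$ separates all the sets $E_j$.

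Counted over both ends, an edge of $E_j$ sees $w_j+w_{j+1}$ edges of $E_j$ and $w_{j-1}+w_{j+2}$ edges of $E_{j-1}\cup E_{j+1}$. For $2\le j\le 2k-2$, these two numbers are
$$(M,\;M+2)\ \text{ for odd } j,\qquad (M+1,\;M-1)\ \text{ for even } j.$$
By induction on $t$, the colour $\ell_t$ on $E_j$ depends only on the parity of $j$ throughout the range $t+1\le j\le 2k-1-t$. In particular, $\ell_{k-2}$ does not separate $E_{k-1}$ from $E_{k+1}$.

On the other hand, only the edges of $E_1$ have degree sum $2k+3$, so $E_1$ is a colour class of $\ell_1$. An edge of $E_j$ has distance $j-1$ from $E_1$ in the line graph. Hence $\ell_{k-1}$ separates $E_{k-1}$ from $E_{k+1}$. □

The construction hides a steady drift in the degrees behind constant sums. Our main theorem says that no other construction does asymptotically better.

**Theorem 3.** *Let $G$ be an uncoloured graph with $n$ nodes and maximum degree $\Delta$, and let $\lambda=\lceil\min\{\Delta,\sqrt n\}\rceil$. Then*
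$$r(L(G))\le r(G)+(10^5+28)\,\lambda .$$

The proof is in the Appendices, and we have not optimized the constant. The idea is to follow two edges that `wl-ed` separates but that `lwl` keeps together for a long time. A dimension count shows that `lwl` soon pauses on a large neighbourhood of both edges. There, crossing an edge of colour $c$ acts on the vectors $h_t$ as a point reflection $x\mapsto s_c-x$. We then show that such a system of reflections has diameter $O(\lambda)$. The neighbourhood therefore consists of whole components, and the pause is permanent.

Taking $k$ close to $\lambda/4$ in Theorem 2 shows that the worst-case delay on uncoloured graphs is $\Theta(\min\{\Delta,\sqrt n\})$ as this quantity grows. The correspondence in Section 3 translates both bounds to networks.

**Corollary 4.** *On every uncoloured graph $G$, some LG-MPNN with $r(G)+O(\min\{\Delta,\sqrt n\})$ layers separates all pairs of links that any LG-MPNN separates. On $G_k$ this requires $k-1=\Omega(\sqrt n)$ layers, although one layer suffices for an MPNN with an edge decoder.*

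### 4.3 The role of initial colours

**Proposition 5.** *Every coloured graph on $n$ nodes satisfies $r(G)-1\le r(L(G))\le n-1$. For infinitely many $n$, there is a forest with $n$ nodes and three node colours whose delay is at least $n/2-O(\sqrt n)$.*

*Proof.* If $\ell_{t+1}\equiv\ell_t$, then $h_{t+2}\equiv h_{t+1}$, which gives the first inequality. The second follows from Lemma 1(4), because $D_t(E(G))\le n-1$.

For $k\ge5$, take a path $v_0,\dots,v_{k^2}$ and attach a leaf to $v_{i^2}$ for $2\le i<k$. Give two copies of this tree opposite proper 2-colourings. Then recolour $v_0$ in one copy with a third colour. The two coloured line graphs differ only at $v_0v_1$, so the two copies of the last edge are first separated at iteration $k^2-1$.

In a forest, $\mathtt{wl}^{(t)}(u)$ determines the rooted ball of radius $t$ around $u$. Every node is within distance $6k$ of three consecutive nodes of degree 3, which are identified by the gaps between them. The distances to these nodes and the degree of $u$ determine its position in the tree, and its colour determines the copy. So $r(G)\le6k+1$, while $n=2k^2+2k-2$. □

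## 5 Outlook and Conclusion

We have shown that the line graph delays the WL-test by $\Theta(\min\{\Delta,\sqrt n\})$ iterations in the worst case on uncoloured graphs, and by $\Theta(n)$ on coloured graphs. The comparison in [2] thus has a quantitative counterpart: even distinctions available to both architectures can cost an LG-MPNN polynomially many more layers.

Two questions remain. The first is the leading constant in front of $\sqrt n$, which Theorem 2 shows to be at least $1/\sqrt2$. The second is the worst-case delay in terms of the number $m$ of edges. The graphs $G_k$ give $\Omega(m^{1/3})$, while Theorem 3 gives $O(m^{1/2})$.

## A Proof of Theorem 3

Put $R=r(G)$, $J=10^5\lambda$ and $T=R+J+24\lambda+4$. We show that two edges with the same $\ell_T$-colour are never separated.

Let $X$ be the *quotient graph*. Its nodes are the stable WL classes, and two classes are joined if $G$ has an edge between them, with loops allowed. By Lemma 1, every $h_t$ and $\ell_t$ is well defined on $X$. For $t\ge R$ the map $h_t$ is injective on $X$, so distinct edges of $X$ with the same $\ell_t$-colour have no common end.

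A node *has* a colour if it lies on an edge of that colour. An edge *meets* a colour if one of its ends has it. Edges with the same $\ell_{t+1}$-colour meet the same $\ell_t$-colours. The distance between two edges is the least number of steps between them, where a step passes to an edge with a common end.

Edges of $G$ with the same image in $X$ are never separated. So let $e=xy$ and $e'=x'y'$ be distinct edges of $X$ with $\ell_T(e)=\ell_T(e')$. Let $F$ be the set of edges within distance $J$ of $e$ or $e'$.

**Lemma 6.** *For $R\le t<T-J$ there are $\ell_t$-colours $a,a'$, both met by $e$ and by $e'$, such that every edge of $F$ meets $a$ or $a'$.*

*Proof.* For $i\le T$, put $\delta_i=h_i(x)-h_i(x')$ and $\delta_i'=h_i(x)-h_i(y')$. Since $e$ and $e'$ have equal sums, the difference between any end of $e$ and any end of $e'$ lies in $\{\pm\delta_i,\pm\delta_i'\}$. Moreover, both edges meet every colour in the support of $\delta_i$ or $\delta_i'$.

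Call an $\ell_i$-colour *good* if it has edges $zw$ and $z'w'$ with $h_i(z)-h_i(z')\in\{\pm\delta_i,\pm\delta_i'\}$. The same condition then holds for $w,w'$. The colour $\ell_T(e)$ is good.

Suppose an edge with a good $\ell_i$-colour meets the $\ell_{i-1}$-colour $d$. We claim that $d$ is good. The edge $zw$ meets $d$, say at $z$. If $z'$ also has $d$, the claim follows from Lemma 1(1). Otherwise $d$ lies in the support of $\delta_i$ or $\delta_i'$. An end of $e$ and an end of $e'$ then have $d$, and the claim follows again.

Every edge meets its own colours, so induction shows that all edges of $F$ have good $\ell_{t+1}$-colours. The vectors $\delta_{t+1}$ and $\delta'_{t+1}$ are nonzero. Since $G$ is uncoloured, all their entries are indexed by $\ell_t$-colours. Choose $a$ and $a'$ in their respective supports. For any good $\ell_{t+1}$-colour, one of $z,z'$ has $a$ or $a'$, so all edges of that colour meet $a$ or $a'$. □

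The next count is in the spirit of Freiman's lemma on sumsets of large dimension [10].

**Lemma 7.** *For $R\le t\le R+24\lambda$ we have $D_t(F)<24\lambda$.*

*Proof.* Put $D=D_t(F)$. Choose $g_0,\dots,g_D\in F$ whose $h_t$-sums $\sigma_0,\dots,\sigma_D$ are affinely independent, and put $d_i=\ell_{t+2}(g_i)$.

Take $\ell_{t+3}$-colours $a,a'$ from Lemma 6. Let $p$ and $p'$ be $a$-edges at an end of $e$ and at an end of $e'$, respectively. If $g_i$ meets $a$, then $p$ and $p'$ both meet $d_i$. If $p=p'$, this edge joins an end of $e$ to an end of $e'$. In that case one of $e,e'$ meets $d_i$, hence both do, and we use $e,e'$ in place of $p,p'$.

Treating $a'$ likewise, we obtain two pairs of disjoint edges such that each $d_i$ is met by both edges of some pair. Hence there are nodes $z\ne z'$ that share $k\ge(D+1)/8$ of the colours $d_i$. We keep only these indices. Clearly $k\le\Delta$.

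After possibly exchanging $z$ and $z'$, some $\ell_{t+1}$-colour $b$ has a larger entry in $h_{t+2}(z')$ than in $h_{t+2}(z)$. Let $zw_i$ and $z'w_i'$ be the $d_i$-edges. Their $h_{t+2}$-sums agree, so every $w_i$ has $b$. The $b$-edge at $z'$ meets every colour $\ell_t(g_j)$, and hence so does the $b$-edge at $w_i$.

Write $\zeta=h_t(z)$, and let $\sigma$ be the $h_t$-sum of a $b$-edge. The $b$-edge at $w_i$ has ends with vectors $\sigma_i-\zeta$ and $\sigma-\sigma_i+\zeta$. So for all $i<j$ some node has $h_t$-vector
$$\sigma_j-\sigma_i+\zeta\qquad\text{or}\qquad\sigma_j+\sigma_i-\sigma-\zeta .$$
By affine independence, vectors of the same form are distinct. Thus $n\ge k(k-1)/4$. Together with $k\le\Delta$, this gives $k\le3\lambda$ and $D+1\le24\lambda$. □

By Lemmas 7 and 1(4), there is a $t$ with $R\le t<R+24\lambda$ such that $\ell_{t+1}\equiv\ell_t$ on $F$. From now on, colour the edges by $\ell_t$ and identify each node $x$ with the vector $h_{t+1}(x)$. Let $o\in\{e,e'\}$, let $B$ be the set of edges within distance $J$ of $o$, and let $C$ be the set of their colours. We claim the following.

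- **(A1)** The ends of the edges in $B$ are distinct vectors in $\mathbb N^C$, and $x(c)>0$ exactly when $x$ has $c$.
- **(A2)** There are distinct vectors $s_c$, for $c\in C$, such that $x+y=s_c$ for every $c$-edge $xy\in B$.
- **(A3)** Every colour in $C$ occurs within distance 2 of $o$.

Property (A2) follows from the choice of $t$. For (A3), apply Lemma 6 at iteration $t+1$. Each $g\in B$ shares an end with an edge of $\ell_{t+1}$-colour $a$ or $a'$. An edge of that colour also lies at an end of $o$, and it meets $\ell_t(g)$. By (A2) and (A3), every $s_c$ is supported on $C$, which gives (A1).

Write $c\sim d$ if $s_c(d)>0$. Then a $c$-edge in $B$ meets $d$ exactly when $c\sim d$. By (A3), this relation is symmetric, and the resulting *colour graph* has diameter at most 4. Consequently:

$$\text{Every colour occurs within distance 4 of each edge at distance at most } J-4 \text{ from } o. \tag{1}$$

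**Proposition 8.** *Suppose that (A1)–(A3) hold and that the entries of every node of $B$ sum to at most $\lambda$. Then no edge has distance $J=10^5\lambda$ from $o$.*

We prove this in Appendix B.

*Proof of Theorem 3.* Suppose some edge has distance $J$ from $o$. We show that every node of $B$ represents nodes of degree at most $\lambda$ in $G$, which contradicts Proposition 8.

This is clear if $\Delta\le\lambda$, so assume $\lambda\ge\sqrt n$. Let a node of degree $\mu$ lie on a $c$-edge of $B$. Then every $c$-edge of $B$ has an end of degree at least $\mu/2$. Applying (1) to every twelfth edge of a shortest path of length $J$ gives at least $2\lambda$ such ends, no two with a common neighbour. Hence $\lambda\mu\le n$, and so $\mu\le\lambda$.

It follows that no edge has distance $J$ from $e$, and likewise for $e'$. So $F$ consists of whole components of $X$, and its preimage is a union of components of $L(G)$. On this union $\ell_{t+1}\equiv\ell_t$, so the partition there is stable and $e,e'$ are never separated. Therefore $r(L(G))\le T\le R+(10^5+28)\lambda$. □

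## B Proof of Proposition 8

Suppose that some edge has distance $J$ from $o$. We first show that the colour graph is almost complete (Lemma 9). We then walk in $O(\lambda)$ steps to an edge at which the colours are sorted (Lemmas 10 and 11). From there we reach one of a bounded number of such edges (Lemmas 12–14). This leaves no room for a shortest path of length $J$.

An *arc* $(x,y)$ is an oriented edge, with *tail* $x$ and *head* $y$. A *step* passes to an arc with the same tail or the same head. Fix an orientation of $o$, and let $\mathcal A$ be the set of arcs within $5\cdot10^4\lambda$ steps of it. The starting arcs in Lemmas 10, 11, 13 and 14 are assumed to lie within $4.1\cdot10^4\lambda$ steps of $o$, which covers all our uses. No argument goes more than $100\lambda$ steps beyond $\mathcal A$, so (A1) and (A2) hold at every node considered.

If $x$ has $c$, then *following* $c$ from $x$ leads to the node $s_c-x$. We write $\mathbf 1_c$ for the unit vector of coordinate $c$, and use four facts.

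- **(F1)** *If $x$ lacks $b$, then $s_b-x$ is not a node.* Otherwise it would have $b$, and following $b$ would lead to $x$.
- **(F2)** *If a walk of even length at most 20 from $x$ to $x'$ uses only colours on which $x$ and $x'$ agree, then $x=x'$.* Indeed, the same colour sequence can be followed repeatedly, and it reaches $x+i(x'-x)$ for all $i\le\lambda+1$. All entries lie in $[0,\lambda]$, so $x'=x$.
- **(F3)** *If $c\ne d$ and $c\sim d$, then $s_c$ and $s_d$ differ in coordinate $c$ or $d$.* Otherwise apply (F2) to the $c$-neighbour and the $d$-neighbour of a node that has both colours.
- **(F4)** *The tails of two arcs in $\mathcal A$ differ by an integer combination of vectors $s_d-s_c$.* This holds for each step.

**Lemma 9.** *For each colour $b$ there is at most one colour $d$ with $b\not\sim d$.*

*Proof.* By (1), every colour occurs on two distinct edges near $o$. Call $(b,d,d')$ *bad* if $d\ne d'$, $b\not\sim d$ and $b\not\sim d'$.

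First suppose that some colour $c$ is adjacent to all members of a bad triple. Every $c$-edge then has $b$ at one end only, and $d,d'$ at the other end only. Take distinct $c$-edges $xy$ and $x'y'$ with $b$ at $x$ and $x'$. The vector $\delta=x-x'=y'-y$ is nonzero and vanishes at $d,d'$. By symmetry, assume $\delta(a)>0$ for some $a$.

Then $x$ and $y'$ have $a$, so $a$ is also adjacent to $b,d,d'$. Hence every node that has $a$ and one of $d,d'$ agrees with $s_a$ on the coordinates $d,d'$. This applies to $y'$, to $s_d-y=(s_d-y')+\delta$, and likewise to $s_{d'}-y$. As $y$ agrees with $y'$ on these coordinates, both $s_d$ and $s_{d'}$ equal $2s_a$ there. This contradicts (F3).

Next suppose that $b,c,d,d'$ is an induced path in the colour graph. Choose $xy$, $x'y'$ and $a$ as above, with $b$ at $x,x'$ and $d$ at $y,y'$. The node $x$ has $a$ and $b$. The node $s_d-y$ has $a$ and $d$, and it has $d'$ because $y$ lacks $d'$. So $a$ is adjacent to all members of a bad triple, which we have excluded.

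By Seinsche's theorem [11], a connected graph with at least two nodes and no induced four-node path has a disconnected complement. A bad triple would lie in one component of the complement of the colour graph, and any colour in another component would be adjacent to all its members. So there is no bad triple. □

For $Z\subseteq C$, a *$Z$-walk* is a sequence of steps within $\mathcal A$ whose arcs all have colours in $Z$.

**Lemma 10.** *If a $Z$-walk from an arc $\alpha$ reaches an arc whose head has $b$, then some $Z$-walk of at most 9 steps does. The same holds for tails.*

*Proof.* Suppose not, and measure distances along $Z$-walks. Discard the colours of $Z$ that are not reached from $\alpha$. Then $Z$ induces a connected subgraph of the colour graph, which has diameter at most 2 by Lemma 9.

If $s_c(b)$ were constant over $c\in Z$, no step would change the $b$-entry of the head. So there are $c\sim d$ in $Z$ with $s_c(b)\ne s_d(b)$.

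Let $(x,y)$ be a $c$-arc within distance 7 of $\alpha$. All heads within distance 9 lack $b$, so every $a\in Z$ at $x$ satisfies $s_a(b)=x(b)=s_c(b)$. Thus $y(a)=s_c(a)$ for all $a\in Z$ with $s_a(b)\ne s_c(b)$. In particular, $y$ has $d$. The same argument for the $d$-arc with head $y$ gives $y(a)=s_d(a)$ for all $a\in Z$ with $s_a(b)\ne s_d(b)$. These two cases cover $Z$, so all such heads $y$ agree on $Z$.

Choose an arc $\alpha'$ at distance exactly 5 from $\alpha$. There are $c$-arcs within distance 2 of $\alpha$ and of $\alpha'$, and they are distinct. By (F2) their heads coincide, so the arcs coincide, a contradiction. The argument for tails is symmetric. □

Enumerate the coordinates as $b_1,\dots,b_K$, and order the colours by the lexicographic order of the vectors $s_c$. A $c$-arc in $\mathcal A$ is *sorted* if its tail has no colour below $c$ and its head has no colour above $c$. We reach a sorted arc by optimizing one coordinate at a time, as in the Kleinschmidt–Onn diameter bound for lattice polytopes [12].

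**Lemma 11.** *From every arc, a sorted arc can be reached in at most $100\lambda$ steps.*

*Proof.* Let $Z_k(c)$ be the interval of colours $d$ such that $s_d$ agrees with $s_c$ on $b_1,\dots,b_k$. Call a $c$-arc *$k$-sorted* if no $Z_k(c)$-walk from it reaches a tail with a colour below $Z_k(c)$ or a head with a colour above $Z_k(c)$. All arcs are 0-sorted, and $K$-sorted arcs are sorted.

Suppose a $c$-arc is $(k-1)$-sorted but not $k$-sorted. By Lemma 10, a $Z_k(c)$-walk of at most 9 steps reaches a node with an offending colour $d$. This walk preserves the $b_k$-entries of head and tail. Since the arc is $(k-1)$-sorted, $d\in Z_{k-1}(c)$.

Take one more step, to the $d$-arc at that node. The new arc is again $(k-1)$-sorted. Either the $b_k$-entry of the tail has increased or that of the head has decreased, while the other is unchanged. Let $\nu(b)$ be the number of positive values that coordinate $b$ takes on the ends of arcs in $\mathcal A$. After at most $2\nu(b_k)$ such moves, the arc is $k$-sorted.

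It remains to bound $\sum_b\nu(b)$. Fix a colour $a$. If $b\sim a$, every $b$-edge has an end with colour $a$. The $b$-entry of that end lies in $[1,s_a(b)]$ and determines the $b$-entry of the other end. So $\nu(b)\le2s_a(b)$. The entries of $s_a$ sum to at most $2\lambda$. At most one colour is not adjacent to $a$, and it has $\nu(b)\le\lambda$. Hence $\sum_b\nu(b)\le5\lambda$, and there are at most $10\lambda$ moves of at most 10 steps each. □

**Lemma 12.** *Let $(x,y)$ be a sorted $c$-arc. Let $Z\ni c$ be a set of colours whose vectors $s_{c'}$ agree outside $Z$, and suppose that every node within distance 5 of $x$ or $y$ has a colour in $Z$. For $d\notin Z$, let $\tau_d$ be the restriction of $s_d-s_c$ to $C\setminus Z$. Then $d\sim c$, $\tau_d(d)>0$, and one of the following holds:*

- *$\tau_d$ has support $\{d\}$.*
- *$d$ has a* partner *$\bar d\notin Z$ on the other side of $c$, with $\tau_{\bar d}=-\tau_d$, and both vectors have support $\{d,\bar d\}$.*

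*Proof.* By Lemma 9, $d$ occurs within distance 2 of $xy$. An end of that edge has a colour in $Z$, so $s_c(d)>0$. Thus the colours outside $Z$ that are above $c$ occur at $x$ only, and those below $c$ occur at $y$ only.

For an arc $(x',y')$ with colour in $Z$, define its *position* $u\in\mathbb N^{C\setminus Z}$ by $u(a)=y'(a)$ for $a>c$ and $u(a)=x'(a)$ for $a<c$. The arc $(x,y)$ has position 0. Put $\theta_d(a)=\tau_d(a)$ if $a$ and $d$ are on the same side of $c$, and $\theta_d(a)=-\tau_d(a)$ otherwise.

Consider the move that follows $d$ from one end of such an arc and then follows a colour in $Z$. By hypothesis, a colour in $Z$ is available for three successive moves from $(x,y)$. Outside $Z$ we have $x'+y'=s_c$. Therefore a move from the tail adds $\tau_d$ to the head and subtracts it from the tail, and a move from the head does the opposite. So we can move from position 0 to $\theta_d$, and from $u$ to $u-\theta_d$ whenever $u(d)>0$.

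The first move shows that $\theta_d\ge0$ and $\theta_d(d)>0$. Suppose $\theta_d(a)>0$ for some $a\ne d$. A second move reaches $\theta_d-\theta_a$, which is thus nonnegative. Its $d$-entry is zero, since a third move would otherwise reach $-\theta_a$. So $\theta_a(d)>0$, and exchanging $a$ and $d$ gives $\theta_a=\theta_d$.

Distinct colours on the same side of $c$ are adjacent, so by (F3) they have different vectors $\theta$. Hence $a$ is on the other side from $d$, it is the only such colour, and $\tau_a=-\tau_d$. □

**Lemma 13.** *There is a set of at most 18 colours such that every sorted arc is within $4\lambda$ steps of a sorted arc with one of these colours.*

*Proof.* Let $c_1<\dots<c_m$ be the colours of the sorted arcs, and choose a sorted $c_i$-arc $(x_i,y_i)$ for each $i$. We may assume $m\ge19$.

Two nonadjacent colours cannot both exceed $c_1$, since by Lemma 9 they would both occur at $x_1$. Similarly, they cannot both be below $c_m$. So for $1<i<m$ the colour $c_i$ is adjacent to all colours, and $x_i$ has all colours above $c_i$, while $y_i$ has all colours below it.

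*Step 1: three comparisons.* Let $1<i<m$.

- (a) If $a,d$ are on the same side of $c_i$, then $s_d(a)\ge s_{c_i}(a)$, with strict inequality if $a=d$.
- (b) If $a,d'$ are on one side of $c_i$, $d$ is on the other, and $d\sim d'$, then $s_{d'}(a)\ge s_d(a)$.
- (c) If $a\ne d$ are on the same side of $c_i$ and $s_a(c_i)=s_d(c_i)$, then $s_d(a)=s_{c_i}(a)$.

By symmetry, assume $d>c_i$. For (a), follow $d$ from $x_i$ and use $x_i(a)=s_{c_i}(a)$. For (b), the node $s_d-x_i$ has $d'$. Following $d'$ leads to $x_i+s_{d'}-s_d$, and $x_i(a)=0$.

For (c), suppose $s_d(a)>s_{c_i}(a)$. We can then follow $d,a,c_i$ from $x_i$, through the nodes
$$s_d-x_i,\qquad x_i+s_a-s_d,\qquad y_i+s_d-s_a .$$
The last node lacks $d$, since following $d$ would lead to $s_a-y_i$, contrary to (F1). Hence $s_a(d)=s_d(d)>s_{c_i}(d)$. The same argument with $a$ and $d$ exchanged now gives $s_d(a)=s_a(a)$. This contradicts (F3).

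*Step 2: the middle coordinates are constant.* Let $c_3<a<c_{m-2}$, and put $s(a)=\min_d s_d(a)$. We claim that $s_d(a)=s(a)$ for all $d\ne a$. Applying (a) with $i=2$ and $i=m-1$ shows that both $c_2$ and $c_{m-1}$ attain the minimum.

If some $c_i$ lies strictly between $a$ and $d$, take the one nearest to $a$. The claim follows from (b) with $d'=c_2$ or $d'=c_{m-1}$.

Otherwise $a,d\in[c_j,c_{j+1}]$ for some $j$. Take $i=4$ if $j\ge6$, and $i=m-3$ if not. The previous case gives $s_a(c_i)=s_d(c_i)$ and $s_{c_i}(a)=s(a)$. The claim now follows from (c).

*Step 3: a pair of partners exists.* Let $Z$ be the interval $[c_4,c_{m-3}]$. For $a$ above $Z$, Step 2 and (c) with $i=4$ show that $s_c(a)$ is the same for all $c\in Z$. For $a$ below $Z$, use $i=m-3$. Call this common value $s(a)$. We have now defined a vector $s$ with positive entries, and by (a),
$$s_c=s+p_c\mathbf 1_c\quad\text{with } p_c>0\qquad(c\in Z).$$
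The tail $x$ of a sorted arc of colour $c\in Z$ therefore satisfies
$$x(a)=s(a)\ \text{ for } a>c,\qquad 0<x(c)\le s(c),\qquad x(a)=0\ \text{ for } a<c. \tag{2}$$
The bound $x(c)\le s(c)$ holds because $x$ has $c_m$.

A walk of length at most 5 from $x_{10}$ or $y_{10}$ avoids one of $c_4,\dots,c_9$ and one of $c_{11},\dots,c_{16}$. By Step 2, the entry of each avoided colour $c$ alternates between $0$ and $s(c)$ along the walk. Exactly one of the two entries is positive at the start, so every node on the walk has a colour in $Z$. Lemma 12 thus applies. Extending $\tau_d$ by zeros, Step 2 gives $s_d=s+\tau_d$ for all $d\notin Z$.

If there were no partners, every colour would satisfy $s_d=s+p_d\mathbf 1_d$ with $p_d>0$. By (F4), the sum $\sum_a x(a)/p_a$ would be the same for all tails. However, (2) gives $x_4\ge x_5$ and $x_4\ne x_5$. So there are partners, with $d$ above $Z$ and $\bar d$ below $Z$.

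*Step 4: jumping between sorted arcs.* Let $(x,y)$ be sorted, with colour $c\in[c_6,c_{m-3}]$. Let $c'$ be the largest colour with $x(c')<s(c')$, and put $x'=x+p_{c'}\mathbf 1_{c'}$. Define $c''$ and $x''$ from $x'$ in the same way. By (2), $c'$ is $c$ or its predecessor, and $c''$ is $c'$ or its predecessor. Both therefore lie in $Z$.

We can follow $d,c',\bar d,c''$ from $x$, through the nodes
$$s-x+\tau_d,\qquad x'-\tau_d,\qquad s-x',\qquad x''.$$
These four steps lead to the arc $(x'',s-x')$. It is sorted, its colour is $c''\le c$, and its tail has a larger entry sum than $x$. After at most $\lambda$ such jumps, the colour is below $c_6$. The colours $c_1,\dots,c_5,c_{m-2},c_{m-1},c_m$ thus form the required set. □

**Lemma 14.** *For each colour $c$ there is a set of at most 10 arcs such that every sorted $c$-arc is within $4\lambda$ steps of one of them.*

*Proof.* The tails of sorted $c$-arcs differ only in coordinate $c$. Call such an arc *shallow* if some node within distance 5 of one of its ends lacks $c$.

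For each shallow arc, choose a shortest walk from an end to a node that lacks $c$. Record its length, which lies in $\{1,\dots,5\}$. Let tails and heads alternate along the walk, and record also the role of its last node.

Suppose two shallow arcs have the same record, and their tails differ by $\kappa\mathbf 1_c$. By minimality, the colour sequence of either walk can also be followed from the other arc. The two copied walks end at nodes with $c$-entries $\kappa$ and $-\kappa$, so $\kappa=0$. Hence there are at most 10 shallow arcs.

We are done if there is at most one sorted $c$-arc, or if all of them are shallow. Otherwise Lemma 12 applies with $Z=\{c\}$, and (F4) gives
$$\kappa\mathbf 1_c=\sum_{d\ne c}z_d(s_d-s_c)\qquad\text{for some }\kappa\ne0 .$$
Outside coordinate $c$ this reads $\sum_d z_d\tau_d=0$. So $z_d=0$ for colours without a partner, and $z_d=z_{\bar d}$ for partners. Hence some partners $d>c>\bar d$ satisfy $s_d+s_{\bar d}-2s_c=\eta\mathbf 1_c$ with $\eta\ne0$.

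From the tail $x$ of a sorted $c$-arc that is not shallow, we can follow $d,c,\bar d,c$. Here the colour $\bar d$ is available because $-\tau_d(\bar d)>0$. These four steps lead to the sorted $c$-arc with tail $x-\eta\mathbf 1_c$. Since $c$-entries lie in $[0,\lambda]$, at most $\lambda$ such jumps lead to a shallow arc. □

*Proof of Proposition 8.* By Lemmas 11, 13 and 14, there is a set of at most 180 arcs such that every arc within $4\cdot10^4\lambda$ steps of $o$ is within $108\lambda$ steps of one of them. A shortest path of $J$ steps from the edge $o$ can be oriented so that consecutive arcs share a tail or a head. Consider its 181 arcs at distances $0,217\lambda,\dots,180\cdot217\lambda$ from $o$. Two of them are within $108\lambda$ steps of the same arc, and hence within $216\lambda$ steps of each other. This contradicts the choice of a shortest path. □
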